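\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}

\title{Group-Conditional Federated Conformal Prediction:\\
A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated conformal prediction calibrates prediction sets on data that remain
with heterogeneous clients. The GC-FCP protocol of Wen, Simeone and Xing does
this from T-Digests with compression parameter $\delta$. Their main theorem
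asserts coverage at least $1-\alpha-\sin(\pi/\delta)$ on every group of a
finite, possibly overlapping, family. That theorem is false as stated: with two
clients and one group, coverage can be below $0.15$ where $0.19$ is promised. We
give short proofs of corrected statements. A deterministic counting lemma yields
exactly the asserted bound, for arbitrary clients and groups, after a
leave-one-out change to the protocol and a doubling of the digest size. The same
lemma yields the asserted bound for the unchanged protocol on every group that
is supported by one client. On all other groups, the unchanged protocol satisfies
the bound with $\sin(2\pi/\delta)$ in place of $\sin(\pi/\delta)$ and an
additional sampling term. Counterexamples show that both losses are necessary.
\end{abstract}

\section{Introduction}\label{sec:intro}

\emph{Conformal prediction} (CP) turns the scores of a fixed model into
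prediction sets whose coverage holds in finite samples, without assumptions on
the data distribution \citep{vovk}. Its analysis rests on a symmetry between the
test point and the calibration points. This symmetry is easily lost when the
calibration data are split among clients and compressed before use.

\emph{Federated conformal prediction} \citep{lu} obtains marginal coverage for a
mixture of client distributions by allowing for one additional point at each
client. For centralized data, \citet{jung} treat overlapping groups by quantile
regression on the group indicators, and \citet{duchi} sharpens the
sample-conditional analysis of that method. CondCP \citep{gibbs} adds the test
point to the regression, and obtains group-conditional coverage from the
first-order condition and exchangeability. The T-Digest of \citet{dunning}
compresses scores into cluster means. Its authors point out that merging weakens
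the ordering of the clusters, and \citet{cormode} use nested, lopsided clusters
to force large rank errors.

\emph{Group-conditional federated conformal prediction} (GC-FCP), due to
\citet{wen}, combines these tools. The main theorem of that paper, Theorem~5.1,
asserts that every group $G$ satisfies
\begin{equation}\label{eq:claim}
\mathbb P\bigl(Y\in\cC(X)\mid X\in G\bigr)\ \ge\ 1-\alpha-\sin(\pi/\delta).
\end{equation}
We know of no argument for \eqref{eq:claim} other than the one given there. Our
aim was to simplify it. However, \eqref{eq:claim} is false for GC-FCP in general,
so we do not prove the theorem as printed. Our contributions are the following.
\begin{itemize}
\item We prove \eqref{eq:claim} for a leave-one-out form of GC-FCP, with no
restriction on the clients, mixture weights, groups or level. We also prove it
for GC-FCP itself whenever $G$ is supported by one client
(Theorem~\ref{thm:exact}). The proof consists of two short deterministic lemmas
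and one averaging step. It needs no separate treatment of ties, no conditioning
on the data and no uniqueness of minimizers.
\item We prove a corrected bound for GC-FCP itself, in the full generality of the
original statement (Theorem~\ref{thm:general}).
\item We refute \eqref{eq:claim} in two independent ways, one for each correction
(Section~\ref{sec:counter}). The first can be checked by hand in a few lines. The
second also refutes Theorem~4.1 of \citet{wen}, on the uncompressed protocol.
\end{itemize}

\section{Problem Setting}\label{sec:setting}

We keep the setting of \citet{wen}. Client $k\in[K]$ holds $n_k$ points
$Z_{i,k}=(X_{i,k},Y_{i,k})$ with law $P_k$ on $\mathcal X\times\mathcal Y$, and
$\cD$ is the collection of all these points. The test point $(X,Y)$ has law
$P=\sum_k\pi_kP_k$, where the mixture weights are known. All points are
independent. Clients with $\pi_k=0$ are discarded. Put
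\[
\lambda_k=\frac{\pi_k}{n_k+1},\qquad w=\sum_{k=1}^K\lambda_k,\qquad
\lambda_{\max}=\max_k\lambda_k .
\]
We fix a level $\alpha\in(0,1)$, a real score function $s(x,y)$, and a finite
family $\cG$ of groups covering $\mathcal X$. Each group has $P(G)>0$, where
$P(G)$ abbreviates $P(X\in G)$.

A point of client $k$ always has weight $\lambda_k$, even when other points are
added or removed. A dataset thus defines a finite measure $\mu$. We write
$\mu(A)$ for the weight of its points with covariate in $A$, and $\mu(A,S>t)$ for
the weight of those among them whose score exceeds $t$.

\section{Preliminaries}\label{sec:prelim}

The \emph{atoms} are the classes of covariates that belong to exactly the same
groups. Let $\cF$ be the linear span of the indicators $\one_G$, $G\in\cG$. A
function $g\in\cF$ takes a single value $g(A)$ on each atom $A$.

The pinball loss $\ell_\alpha(t,S)=(1-\alpha)(S-t)_++\alpha(t-S)_+$ is convex in
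$t$, with right derivative $\alpha-\one\{S>t\}$. We use three standard facts of
convex analysis \citep[Sections~23, 24 and~27]{rockafellar}. First, a nonnegative
convex piecewise linear function attains its minimum on every nonempty
polyhedron. Second, the subgradients of a convex function on $\mathbb R$ are
nondecreasing in the argument and are at most the right derivative. Third, if
the functions $L_A:\mathbb R\to\mathbb R$ are convex and $g$ minimizes
$\sum_AL_A(g(A))$ over $\cF$, then there are numbers $u_A$ with
\begin{equation}\label{eq:foc}
u_A\in\partial L_A(g(A)),\qquad
\sum_Au_Af(A)=0\quad\text{for all }f\in\cF .
\end{equation}

\section{Group-Conditional Federated Conformal Prediction}\label{sec:method}

This section recalls the protocol of \citet{wen} and then defines its
leave-one-out form.

\subsection{T-Digest}

One T-Digest \emph{pass} sorts a list of weighted reals and cuts it greedily into
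consecutive clusters. Let $q^{\rm L}$ be the fraction of the total weight that
precedes the current cluster, and let $q^{\rm R}$ be this fraction with the
cluster included. A cluster accepts its first sample, and then accepts further
samples for as long as
\begin{equation}\label{eq:size}
r(q^{\rm R})-r(q^{\rm L})\le1,\qquad
r(q)=\frac{\delta}{2\pi}\arcsin(2q-1).
\end{equation}
Each cluster is then replaced by its \emph{centroid}, which is its weighted mean
carrying its total weight.

\subsection{GC-FCP}

In each atom, every client makes one pass over its own scores. The server pools
the resulting centroids and makes a second pass, breaking ties by client index
and then by cluster index. The output is the \emph{coreset}, a measure
$\tilde\mu$ with $\tilde\mu(A)=\mu(A)$. Its part in $A$ depends only on the data
in $A$, and not on the order in which a client lists its points.

For a dataset $\cE$, let $L_A(t)$ be the sum of $W\ell_\alpha(t,\bar S)$ over the
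centroids $(\bar S,W)$ of its coreset in $A$, and let $L(g)=\sum_AL_A(g(A))$.
Given a candidate $(x,y)$, the server solves
\begin{equation}\label{eq:fit}
\min_{g\in\cF}\ L(g)+w\,\ell_\alpha\bigl(g(x),s(x,y)\bigr),
\end{equation}
and puts $y$ in $\cC(x\mid\cE)$ if the solution satisfies $s(x,y)\le g(x)$.
GC-FCP outputs $\cC(x\mid\cD)$. \emph{Centralized GC-FCP} is the same procedure
with $\mu$ in place of $\tilde\mu$.

We say that $(x,y)$ is \emph{missed by $\cE$} if some minimizer of \eqref{eq:fit}
has $g(x)<s(x,y)$. Our guarantees bound the probability of a miss, so they hold
however the minimizer is selected.

\subsection{Leave-One-Out GC-FCP}

Let each client hold one spare point $Z_{n_k+1,k}\sim P_k$, independent of all
other points. A client can set this point aside from its own data, lowering $n_k$
by one. Let $\cD^+$ be $\cD$ together with all the spare points.
\emph{Leave-one-out GC-FCP} runs every pass with parameter $2\delta$ and outputs
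\begin{equation}\label{eq:loo}
\cC^+(x)=\bigcup_{k=1}^K\cC\bigl(x\mid\cD^+\setminus\{Z_{n_k+1,k}\}\bigr).
\end{equation}

\textbf{Communication overhead:} Digests are about twice as large. Each client
also sends one more digest, since the atom of its spare point is summarized both
with and without that point.

\textbf{Computational overhead:} The server solves $K$ problems of the form
\eqref{eq:fit} instead of one.

\section{Coverage Guarantees}\label{sec:guarantees}

We first bound the error of the coreset, and then state the coverage bounds for
the two protocols.

\subsection{Accuracy of Merged T-Digests}

\begin{lemma}[Accuracy of the coreset]\label{lem:digest}
For every dataset, atom $A$ and $t\in\mathbb R$,
\begin{equation}\label{eq:acc}
\bigl|\tilde\mu(A,S>t)-\mu(A,S>t)\bigr|\le\epsilon\,\mu(A)
\end{equation}
holds with $\epsilon=\sin(2\pi/\delta)$, provided $\delta\ge4$. If all data in
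$A$ come from one client, it holds with $\epsilon=\sin(\pi/\delta)$, provided
$\delta\ge2$.
\end{lemma}
\noindent\textit{Proof:} See Appendix~\ref{app:digest}.

\subsection{Group-Conditional Coverage by Counting}

Swapping the test point with a calibration point changes the coreset, so the fit
is not symmetric in the data. The next lemma makes symmetry of the fit
unnecessary. It uses the fact that holding out one point changes the objective in
only one atom.

\begin{lemma}[Weight of the missed points]\label{lem:count}
Let $\cE$ be a dataset with measure $\mu$, and let $G\in\cG$. Suppose that
\eqref{eq:acc} holds with a given $\epsilon\ge0$ on the atoms in $G$, for $\cE$
and all its subsets. Then the points $z\in\cE$ that have covariate in $G$ and are
missed by $\cE\setminus\{z\}$ have total weight at most $(\alpha+\epsilon)\mu(G)$.
\end{lemma}
\noindent\textit{Proof:} See Appendix~\ref{app:count}.

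The use of \eqref{eq:foc} to obtain group-conditional coverage follows
\citet{gibbs}. A comparison of leave-one-out fits with the dual variables of a
single full fit appears, without compression, in
\citet[Proposition~3.1]{gibbs2}. Averaging Lemma~\ref{lem:count}, with one
additional point per client as in \citet{lu}, gives our main result.

\begin{theorem}[The asserted bound]\label{thm:exact}
Let $\delta\ge2$.
\begin{enumerate}
\item[(a)] Leave-one-out GC-FCP satisfies \eqref{eq:claim} for every $G\in\cG$.
\item[(b)] GC-FCP satisfies \eqref{eq:claim} for every $G\in\cG$ such that
$P_k(G)>0$ for only one client $k$. In particular, it satisfies \eqref{eq:claim}
for all groups when $K=1$.
\end{enumerate}
\end{theorem}
\noindent\textit{Proof:} See Appendix~\ref{app:exact}.

\subsection{Group-Conditional Coverage of the Unchanged Protocol}

\begin{theorem}[Corrected bound for GC-FCP]\label{thm:general}
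Let $\delta\ge4$, and let $G\in\cG$ consist of $a_G$ atoms. Then
\[
\mathbb P\bigl(Y\in\cC(X\mid\cD)\mid X\in G\bigr)\ \ge\
1-\alpha-\sin\Bigl(\frac{2\pi}{\delta}\Bigr)-\Delta_G,
\qquad \Delta_G=2\sqrt{\frac{a_G\lambda_{\max}}{P(G)}} .
\]
Centralized GC-FCP satisfies the same bound without the sine term.
\end{theorem}
\noindent\textit{Proof:} See Appendix~\ref{app:general}.

For example, if $\pi_k$ is proportional to $n_k+1$, then
$\lambda_{\max}=1/(K+\sum_kn_k)$. The proof finds a single function in $\cF$ that
lies below every missed score in $G$. It then applies a one-sided derivative and
a uniform deviation bound to that function, in the manner of
\citet[Section~3.2]{duchi}.

\section{Counterexamples}\label{sec:counter}

Two steps in the argument of \citet{wen} are invalid, and each leads to a
counterexample. The examples hold for every selection of minimizers. They are
worst-case constructions and do not call the experiments of that paper into
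question. Throughout, $s(x,y)=y$.

\subsection{Merged Digests}

Corollary~B.1 of \citet{wen} applies the accuracy bound for one pass to a digest
that has been through two.

\begin{example}\label{ex:small}
Take $\cG=\{\mathcal X\}$, $\alpha=0.1$, $\delta=4$, $n_1=n_2=200$ and
$(\pi_1,\pi_2)=(0.9,0.1)$. The score of client~1 is $-100$ with probability
$0.05$, and $1$ otherwise. The score of client~2 is always $0$. Since $r(0)=-1$,
$r(1/2)=0$ and $r(1)=1$, each client cuts its sorted scores into two halves.

With probability at least $1-0.95^{200}-2^{200}\,0.05^{100}>0.999$, between $1$
and $100$ of the scores of client~1 equal $-100$. On this event the pooled
centroids, with normalized weights, are
\[
(v,\,0.45),\quad(0,\,0.05),\quad(0,\,0.05),\quad(1,\,0.45)
\qquad\text{for some }v<0 .
\]
The server merges them into $(0.9v,\,0.5)$ and $(0.9,\,0.5)$. Every cluster in
both passes satisfies \eqref{eq:size}. For the test score $1$, the objective
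\eqref{eq:fit} has slope $(0.1\cdot200-0.9)/201>0$ on $(0.9,1)$. Every minimizer
is therefore at most $0.9$, and the score $1$ is not covered. The coverage is at
most $1-0.999\cdot0.9\cdot0.95<0.146$, whereas \eqref{eq:claim} asserts at least
$0.9-\sin(\pi/4)>0.192$.
\end{example}

The example uses lopsided clusters, as in \citet{cormode}. The failure persists
for large $\delta$, and the constant in Theorem~\ref{thm:general} cannot be
lowered.

\begin{proposition}[The compression term is sharp]\label{prop:merge}
Let $\delta$ be a positive multiple of $4$, and let $\xi>0$. There are a level
$\alpha$ and an instance with one group for which $\Delta_G\le\xi$ and the
coverage of GC-FCP is at most $1-\alpha-\sin(2\pi/\delta)+\xi$.
\end{proposition}
\noindent\textit{Proof:} See Appendix~\ref{app:merge}.

\subsection{Overlapping Groups}

Appendix~A.1 and Step~3 of Appendix~B.2 in \citet{wen} identify coverage with an
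in-sample fraction. This presumes that the fit is unchanged when the test point
is swapped with a calibration point. The presumption fails even without
compression, because the two points have different weights, $w$ and $\lambda_k$.

\begin{proposition}[The sampling term is necessary]\label{prop:overlap}
For every $\alpha\in(0,1)$ there are a constant $c_\alpha>0$ and instances, with
$a_G=2$ and $\Delta_G$ arbitrarily small, in which the coverage of centralized
GC-FCP on $G$ is at most $1-\alpha-c_\alpha\Delta_G$. In each instance the same
holds for GC-FCP for all sufficiently large $\delta$.
\end{proposition}
\noindent\textit{Proof:} See Appendix~\ref{app:overlap}.

Hence \eqref{eq:claim} cannot be repaired by replacing $\sin(\pi/\delta)$ with
any other function of $\delta$ that tends to zero.

\section{Conclusion}\label{sec:conclusion}

The bound $1-\alpha-\sin(\pi/\delta)$ does not hold for GC-FCP in general. A
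short counting argument proves it for leave-one-out GC-FCP on all groups, and for
GC-FCP on groups supported by one client. Otherwise GC-FCP can lose
$\sin(2\pi/\delta)$ to compression and a term of order
$\sqrt{\lambda_{\max}/P(G)}$ to sampling. We have not determined the best
dependence of this term on $a_G$, nor how much the union in \eqref{eq:loo}
enlarges the prediction sets.

\appendix

\section{Proofs for Section~\ref{sec:guarantees}}

\subsection{Proof of Lemma~\ref{lem:digest}}\label{app:digest}

Let $\varphi(q)=\arcsin\sqrt q$, and let $d(p,q)=|\varphi(p)-\varphi(q)|$ be the
classical Bhattacharyya angle. Since $r(q)=(\delta/\pi)\varphi(q)-\delta/4$,
condition \eqref{eq:size} says that $d(q^{\rm L},q^{\rm R})\le\pi/\delta$.

We follow the fraction of the weight that lies at or below $t$. As in
\citet[Lemma~B.1]{wen}, a pass can change this fraction only through a cluster
that contains both a sample $\le t$ and a sample $>t$, and there is at most one
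such cluster. It has at least two samples, so it satisfies \eqref{eq:size}. The
fraction lies in its interval $[q^{\rm L},q^{\rm R}]$ both before and after the
pass. Hence one pass moves the fraction by at most $\pi/\delta$ in the metric $d$.

The clients' passes together also move the pooled fraction by at most
$\pi/\delta$. Indeed, the pooled fractions before and after are the same convex
combination of the local ones, and $\cos d(p,q)=\sqrt{pq}+\sqrt{(1-p)(1-q)}$ is
jointly concave. Including the server's pass, the total movement is at most
$2\pi/\delta$. The first claim follows from
\[
|p-q|=\sin\bigl(\varphi(p)+\varphi(q)\bigr)\sin d(p,q)\le\sin d(p,q).
\]
With one client, the server's pass changes nothing, because a cluster that
refused the next sample also refuses the whole next cluster. This gives the
second claim. \qed

\subsection{Proof of Lemma~\ref{lem:count}}\label{app:count}

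For each atom $A\subseteq G$, define the nondecreasing function
\begin{equation}\label{eq:h}
h_A(t)=(\alpha+\epsilon)\mu(A)-\mu(A,S>t).
\end{equation}
The right derivative of $L_A$ at $t$ is $\alpha\mu(A)-\tilde\mu(A,S>t)$, which is
at most $h_A(t)$ by \eqref{eq:acc}. Let $g$ minimize $L$, the coreset loss of all
of $\cE$ with no test point, and take $u$ from \eqref{eq:foc}. Then
$u_A\le h_A(g(A))$ for $A\subseteq G$, and $\sum_{A\subseteq G}u_A=0$. It
therefore suffices to show that the missed points in each atom $A\subseteq G$
weigh at most $(\alpha+\epsilon)\mu(A)-u_A$.

If $A$ has no missed point, this follows from $u_A\le h_A(g(A))$. Otherwise let
$z$ be a missed point of lowest score in $A$, and let $\lambda\le w$ be its
weight. Let $g'$ be a minimizer that misses $z$, with multipliers $u'$ from
\eqref{eq:foc}, and put $t=g'(A)$. The score of $z$ exceeds $t$. Applying the
derivative bound to $\cE\setminus\{z\}$ and adding the test term gives
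\[
u'_A\le(\alpha+\epsilon)\bigl(\mu(A)-\lambda\bigr)
-\bigl(\mu(A,S>t)-\lambda\bigr)-(1-\alpha)w\le h_A(t).
\]
By \eqref{eq:foc} for both problems, with $f=g-g'$,
\[
\sum_B(u_B-u'_B)\bigl(g(B)-g'(B)\bigr)=0 .
\]
The two problems have the same loss on every atom $B\ne A$, so those terms are
nonnegative. The term $B=A$ is thus nonpositive, which means that $g(A)\le t$ or
$u_A\le u'_A$. In both cases $u_A\le h_A(t)$, that is,
$\mu(A,S>t)\le(\alpha+\epsilon)\mu(A)-u_A$. Every missed point in $A$ has score
above $t$, so the bound follows. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

(a) By Lemma~\ref{lem:digest} with parameter $2\delta$, \eqref{eq:acc} holds with
$\epsilon=\sin(\pi/\delta)$. Let $\cE=\cD^+$, with measure $\mu$, so that
$\E\mu(G)=P(G)$. Let $M_{i,k}$ be the event that $X_{i,k}\in G$ and $Z_{i,k}$ is
missed by $\cE\setminus\{Z_{i,k}\}$. A test point from $P_k$ that is not covered
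by \eqref{eq:loo} is missed by $\cE\setminus\{Z_{n_k+1,k}\}$. Jointly with that
dataset, it has the same law as $Z_{n_k+1,k}$. Moreover, $\mathbb P(M_{i,k})$ does
not depend on $i$, by exchangeability within client $k$. Hence, by
Lemma~\ref{lem:count},
\[
\mathbb P\bigl(X\in G,\ Y\notin\cC^+(X)\bigr)
\le\sum_k\pi_k\,\mathbb P(M_{n_k+1,k})
=\E\sum_k\sum_{i=1}^{n_k+1}\lambda_k\one_{M_{i,k}}
\le(\alpha+\epsilon)P(G).
\]

(b) Let $k$ be the client that supports $G$, and take
$\cE=\cD\cup\{Z_{n_k+1,k}\}$. Again $\E\mu(G)=P(G)$. Almost surely the atoms in
$G$ contain data of client $k$ only, so \eqref{eq:acc} holds on them with
$\epsilon=\sin(\pi/\delta)$. Since $\cE\setminus\{Z_{n_k+1,k}\}=\cD$, the same
display, restricted to this $k$, applies to $\cC(X\mid\cD)$. \qed

\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}

Let $\mu$ be the measure of $\cD$. Let $\epsilon=\sin(2\pi/\delta)$, or
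$\epsilon=0$ for the centralized protocol.

\paragraph{Step 1: One function below all missed scores.}
For $A\subseteq G$, let $\mathcal M_A$ be the set of minimizers of
$L(g)-(1-\alpha)w\,g(A)$ over $\cF$. It is a polyhedron, possibly empty. Suppose
that a minimizer $g$ of \eqref{eq:fit} misses a candidate in $A$. Near $g$ the two
objectives differ by a constant, so $g\in\mathcal M_A$ by convexity. In
particular, if every $\mathcal M_A$ is empty, nothing in $G$ is missed.

Otherwise let $g^\circ$ minimize $L$ over $\bigcup_{A\subseteq G}\mathcal M_A$.
Every $g\in\mathcal M_A$ satisfies
\[
(1-\alpha)w\bigl(g(A)-g^\circ(A)\bigr)\ge L(g)-L(g^\circ)\ge0 .
\]
Thus every missed candidate in $G$ has $s(x,y)>g^\circ(x)$. Also, $g^\circ$
belongs to some $\mathcal M_A$, so the right derivative of that objective at
$g^\circ$ in the direction $\one_G$ is nonnegative. Bounding the derivative of
each $L_A$ by \eqref{eq:h} gives
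\begin{equation}\label{eq:insample}
\sum_{A\subseteq G}\mu\bigl(A,S>g^\circ(A)\bigr)
\le(\alpha+\epsilon)\mu(G)-(1-\alpha)w .
\end{equation}

\paragraph{Step 2: Coverage.}
Write $P=\bar\mu+\nu$, where $\bar\mu=\E\mu$ and $\nu=\sum_k\lambda_kP_k$. Put
\[
D_A=\sup_t\bigl[\bar\mu(A,S>t)-\mu(A,S>t)\bigr]\ge0 .
\]
Since $\nu(G)\le w$, \eqref{eq:insample} shows that, given $\cD$, the probability
that the test point lies in $G$ and is missed is at most
\[
\sum_{A\subseteq G}P\bigl(A,S>g^\circ(A)\bigr)
\le(\alpha+\epsilon)\mu(G)+\alpha\nu(G)+\sum_{A\subseteq G}D_A .
\]
The right side is nonnegative, so it is also a valid bound when nothing in $G$ is
missed. Its expectation is at most
$(\alpha+\epsilon)P(G)+\sum_{A\subseteq G}\E D_A$.

\paragraph{Step 3: Sampling error.}
We use the standard symmetrization argument. With an independent copy $\mu'$ of
$\mu$ and independent uniform signs $\sigma_{i,k}$,
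\[
\E D_A\le\E\sup_t\,(\mu'-\mu)(A,S>t)
\le2\,\E\sup_t\sum_{i,k}\sigma_{i,k}\lambda_k
\one\{X_{i,k}\in A,\ s(Z_{i,k})>t\}.
\]
Condition on the data and list the points in $A$ by decreasing score. The last
supremum is at most the largest of the partial sums $U_0=0,U_1,\dots,U_N$ of their
signed weights. L\'evy's inequality for independent symmetric summands states that
$\mathbb P(\max_jU_j>v)\le2\,\mathbb P(U_N>v)$ for $v\ge0$
\citep[Chapter~3]{gut}. Integrating gives
$\E\max_jU_j\le\E|U_N|\le(\E U_N^2)^{1/2}$. Averaging over the data with Jensen's
inequality,
\[
\E D_A\le2\Bigl(\sum_kn_k\lambda_k^2P_k(A)\Bigr)^{1/2}
\le2\sqrt{\lambda_{\max}P(A)} .
\]
By Cauchy--Schwarz, $\sum_{A\subseteq G}\E D_A\le\Delta_GP(G)$. Dividing the bound
of Step~2 by $P(G)$ completes the proof. \qed

\section{Proofs for Section~\ref{sec:counter}}

\subsection{Proof of Proposition~\ref{prop:merge}}\label{app:merge}

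Write $\delta=4m$ and $q_j=\sin^2(j\pi/\delta)$ for $0\le j\le2m$. Then $q_m=1/2$
and $q_{m+1}-q_{m-1}=\sin(2\pi/\delta)$. Recall that \eqref{eq:size} reads
$\varphi(q^{\rm R})-\varphi(q^{\rm L})\le\pi/\delta$. By induction on $j$, the
right boundary of the $j$th cluster of a pass tends to $q_j$ as the largest
normalized input weight tends to zero.

Fix a rational $\eta$ with $0<2\eta<q_m-q_{m-1}$, and set
$1-\alpha=q_{m+1}-2\eta$. Take $K$ clients with $\pi_k=1/K$ and $n_k=n$. Let
$\eta K$ of them always have score $0$. The others have score $-n$ with
probability $q_{m-1}+\eta$, and score $1$ otherwise. We fix a large $K$ and let
$n\to\infty$. The following statements then hold with probability tending to one.

At each client of the second kind, exactly the first $m$ clusters contain a score
$-n$. Their centroids are negative, and the remaining centroids equal $1$. In the
pooled order, the zero centroids therefore occupy a quantile interval that tends
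to $[(1-\eta)/2,(1+\eta)/2]$.

The pooled centroids have normalized weights at most $1/K$. Since $K$ is large,
the server's $m$th boundary is within $\eta/4$ of $1/2$, and its $(m+1)$th
boundary exceeds $q_{m+1}-\eta$. Cluster $m+1$ thus begins with a zero, so the
first $m+1$ merged centroids are all below $1$. For the test score $1$, the slope
of \eqref{eq:fit} just to the left of $1$ is at least
\[
(q_{m+1}-\eta)\frac{n}{n+1}-(1-\alpha)>0 .
\]
The score $1$ is therefore not covered, and the coverage is at most
\[
q_{m-1}+2\eta+o(1)=1-\alpha-\sin(2\pi/\delta)+4\eta+o(1).
\]
Since $\Delta_G\to0$, it suffices to take $4\eta<\xi$ and $n$ large. \qed

\subsection{Proof of Proposition~\ref{prop:overlap}}\label{app:overlap}

The construction uses data outside $G$ to lower the threshold of one client
exactly when that client is under-represented in $G$.

\paragraph{Step 1: The instance.}
Let $n$ be odd and let $\gamma=\min\{\alpha,1-\alpha\}$. Choose an integer $m\ge2$
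with $(n+2)/(m-1)<\gamma^2/2$, and put $M=2(m-1)$. On
$\mathcal X=\{a,c,b_1,\dots,b_m\}$, take the groups
\[
G=\{a,c\},\qquad H_j=\{a\}\cup\{b_i:i\ne j\}\quad(1\le j\le m).
\]
The atoms are single points. The $m+1$ group indicators are linearly independent
and satisfy
\begin{equation}\label{eq:relation}
g(a)=g(c)+\frac1{m-1}\sum_{j=1}^mg(b_j),
\end{equation}
so $\cF$ consists of all functions satisfying \eqref{eq:relation}.

Multiplying all $\pi_k$ by a constant changes neither the fits, the conditional
probabilities nor $\Delta_G$. We therefore use unnormalized weights, and call the
correspondingly scaled probabilities \emph{masses}. The clients draw pairs
(covariate, score) as follows.
\begin{itemize}
\item Client 1 draws $(a,0)$ or $(b_1,-M)$ with equal probability, with $n_1=n$
and $\lambda_1=1$.
\item Client 2 draws $(c,S)$ with $S$ uniform on $[0,1]$, and
$n_2\lambda_2=V:=(n+3)/\gamma$.
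\item Client 3 always draws $(b_1,M)$, and $n_3\lambda_3=\alpha n/(2(1-\alpha))$.
\item For $2\le j\le m$, client $j+2$ always draws $(b_j,0)$, and
$n_{j+2}\lambda_{j+2}=1$.
\end{itemize}
Take the sizes $n_k$, $k\ge2$, so large that $w\le2$. Let $N$ be the number of
calibration points at $a$, so that $N\sim\mathrm{Bin}(n,1/2)$, and put
$I=\one\{N<n/2\}$.

\paragraph{Step 2: The fit.}
Consider the uncompressed problem \eqref{eq:fit} for a test point in $G$, with
free variables $g(c),g(b_1),\dots,g(b_m)$. The loss at $b_1$ has slope
$\alpha(n/2-N)$ on $(-M,M)$. All slopes of the losses at $b_1,\dots,b_m$ have
absolute value at least $\gamma^2/2$. The loss at $a$, including any test term,
changes with $g(b_j)$ at rate at most $(n+2)/(m-1)<\gamma^2/2$. Hence, at every
minimizer, each $g(b_j)$ minimizes its own loss. This gives $g(b_j)=0$ for
$j\ge2$, while $g(b_1)=-M$ if $I=1$ and $g(b_1)=M$ if $I=0$. By
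\eqref{eq:relation},
\[
g(a)=g(c)-2\ \text{ if }I=1,\qquad g(a)=g(c)+2\ \text{ if }I=0 .
\]
Outside $[0,1]$, the calibration loss at $c$ has slope at least $\gamma V>N+w$ in
absolute value, so $g(c)\in[0,1]$. Therefore the test point $(a,0)$ is not covered
exactly when $I=1$.

For a test point $(c,S)$ with $0<S<1$, let $R$ be the number of calibration scores
at $c$ that are at least $S$. The slope of the objective in $g(c)$ just to the
left of $S$ is $\tau-\lambda_2R$, where
\[
\tau=\alpha V-(1-\alpha)w+N(\alpha-I)\le V .
\]
So the test point is not covered if $\lambda_2R<\tau$. The rank $R$ is uniform on
$\{0,\dots,n_2\}$ and independent of $N$. Since $\pi_2=(n_2+1)\lambda_2$ and
$\tau\le n_2\lambda_2$, we have $\pi_2\,\mathbb P(\lambda_2R<\tau\mid N)\ge\tau$.

\paragraph{Step 3: Coverage.}
The mass of $G$ is $T=(n+1)/2+V+\lambda_2$, and the uncovered mass in $G$ is at
least $\frac{n+1}2\E I+\E\tau$. The latter exceeds $\alpha T$ by
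\[
\E\Bigl[\Bigl(\frac{n+1}2-N\Bigr)I\Bigr]
-\alpha\Bigl(\frac12+\lambda_2\Bigr)-(1-\alpha)w
\ \ge\ \E\Bigl(\frac n2-N\Bigr)_+-2 .
\]
By the central limit theorem, the right side is at least a positive constant times
$\sqrt n$ for large $n$. For fixed $\alpha$ we have $T=\Theta(n)$ and
$\Delta_G=2\sqrt{2/T}$. The coverage on $G$ is thus at most
$1-\alpha-c_\alpha\Delta_G$ for some $c_\alpha>0$ and all large odd $n$.

Finally, fix the instance. A cluster with at least two samples has normalized
weight bounded below by a positive constant, while \eqref{eq:size} bounds this
weight by $\sin(\pi/\delta)$. For large $\delta$ all clusters are therefore
singletons, and GC-FCP coincides with centralized GC-FCP. \qed

\end{document}
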